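# A Condition-Number Barrier at $\kappa^{5/8}$ for Projected One-Point Gradient Tracking with Bounded I.I.D. Perturbations and Power-Law Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-point gradient-tracking method of Mhanna and Assaad (1P-DSGT) perturbs each query by a vector with bounded i.i.d. coordinates. We determine how far its $O(\sqrt K)$ regret bound can be improved by choosing the perturbation law and the step sizes. We study the method with a projection onto a ball, additive query noise and power-law step sizes. The problems are smooth and strongly convex, the dimension $d\ge2$ is fixed, and the local functions share a stationary point. For each fixed law, the best asymptotic worst-case regret has order $\kappa^p\sigma\sqrt{K/n}$, where $\kappa\ge4$ is the condition number, $\sigma$ the noise level and $n$ the number of agents. We identify $p$ for every law and show that it takes exactly four values: $1$, $3/4$, $2/3$ and $5/8$. A three-point law attains $5/8$. No bounded law has a smaller exponent, however many Gaussian moments it matches, whereas spherical perturbations achieve $1/2$. The same exponents govern the mean-square error.

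## 1. Introduction

A zero-order method must decide how to randomize its queries. Independent bounded coordinates are a common choice because they are easy to generate and keep each query near the current iterate. The usual analysis uses only their variance and their range, which suggests that the law affects numerical constants at most.

Mhanna and Assaad (2022) use such perturbations in a distributed setting where each agent obtains one noisy function value per round. They give a mean-square error of $O(1/\sqrt k)$ and a regret of $O(\sqrt K)$. These powers of the horizon cannot be improved. What remains is the leading constant, and balancing the bias and variance terms of their bound makes it linear in the condition number. We show that the perturbation law changes this dependence polynomially, and we find the limit of the improvement.

### 1.1 Problem Description

A network of $n$ agents minimizes
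$$\mathcal F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad x\in\mathbb R^d,\quad d\ge2 .$$
In round $k$, agent $i$ holds a point $x_{i,k}$, observes $F_i$ at one nearby point with additive noise $\zeta_{i,k}$, and communicates with its neighbors. Let $\bar x_k$ be the average of the $x_{i,k}$ and $x^*$ the minimizer. As in Mhanna and Assaad (2022), performance is measured by
$$D_k=\mathbb E\|\bar x_k-x^*\|^2,\qquad \mathrm{Reg}_K=\sum_{k=1}^K\mathbb E[\mathcal F(\bar x_k)-\mathcal F(x^*)].$$

### 1.2 Function Classes

The class $\mathcal C=\mathcal C(\lambda,L)$ consists of the tuples $(F_1,\dots,F_n)$ of $C^2$ functions such that:

- each Hessian $\nabla^2F_i$ has operator norm at most $L$;
- $\mathcal F$ is $\lambda$-strongly convex and $\|x^*\|\le1$;
- $\nabla F_i(x^*)=0$ and $F_i(x^*)=0$ for every $i$.

The shared stationary point is also assumed by Mhanna and Assaad. Fixed offsets $F_i(x^*)$ can be absorbed into the noise, which we do not require to be centered. We put $\kappa=L/\lambda$ and assume $\kappa\ge4$.

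A bounded scalar law $\phi$ with mean $0$ and variance $1$ has an *index* $q$ and an *exponent* $p=\frac12+\frac1{2q}$, defined in Table 1.

| Law of one coordinate | Index $q$ | Exponent $p$ |
|---|---|---|
| $\mathbb E\phi^3\ne0$ | 1 | $1$ |
| $\mathbb E\phi^3=0$, $\mathbb E\phi^4\ne3$ | 2 | $3/4$ |
| $\mathbb E\phi^3=0$, $\mathbb E\phi^4=3$, not symmetric | 3 | $2/3$ |
| $\mathbb E\phi^4=3$, symmetric | 4 | $5/8$ |

*Table 1: The four types of law. Under Assumptions 1–4, the optimally tuned projected method has asymptotic worst-case regret of order $\kappa^p\sigma\sqrt{K/n}$ on $\mathcal C$.*

### 1.3 Related Work

Lower bounds for noisy zero-order optimization are given by Polyak and Tsybakov (1990), Jamieson et al. (2012), Shamir (2013) and Akhavan et al. (2024). Rajaraman and Han (2026) strengthen the dimension dependence for Lipschitz convex losses. These bounds apply to all algorithms, so they do not distinguish perturbation laws. Other distributed methods are analyzed by Akhavan et al. (2021) and Mhanna and Assaad (2024).

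Independent coordinates are standard in simultaneous perturbation methods (Spall, 1992, 1997). Sadegh and Spall (1998) find the symmetric Bernoulli law asymptotically optimal for a fixed, sufficiently smooth objective. Prashanth et al. (2017) and Ma and Huang (2025) compare further laws by asymptotic error or by variance. Our bounds are instead uniform over a class with bounded Hessians.

With spherical perturbations, the estimate is an unbiased gradient of a smoothed objective (Flaxman et al., 2005; Agarwal et al., 2010). The closest work to ours is Hu et al. (2016), who separate such oracles from oracles that only have a bounded bias. Their lower bounds allow an adversary to design the oracle. Here the estimator is fixed, and only the objective is adversarial.

Several of our tools are classical: the zero-bias transform (Goldstein and Reinert, 1997), diffusion approximation (Kushner and Yin, 2003), and correctors for rough or oscillating drifts (Zvonkin, 1974; Bensoussan et al., 1978). Eaton (1986) characterizes spherical laws by the vanishing of conditional means in orthogonal directions, which is the property our hard functions test. The drift in our lower bound is related to the stochastic Stokes drift of Jansons and Lythe (1998).

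### 1.4 Contributions

Our main result is a lower bound of order $\kappa^{5/8}$ for every fixed bounded i.i.d. law. Matching Gaussian moments removes the terms of the Taylor expansion of the bias one by one, so one might expect the exponent to approach $1/2$. We construct a convex objective with a small modulated ripple that prevents this. The ripple changes both the bias and the distribution of the iterates, and the correlation between the two produces a drift that no moment condition removes.

We also prove matching upper bounds for all four types of law, without logarithmic losses. To our knowledge, the barrier and the classification are new.

The results concern the projected method with power-law step sizes. They are asymptotic in the horizon, and their constants depend on $d$ and on the law. As usual in worst-case bounds, the hard objective depends on the horizon. We do not model the additional random environment $S$ of Mhanna and Assaad. Our lower bounds apply to that larger model as well.

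### 1.5 Notation

Bold letters stack the agents' vectors as rows, and a bar denotes their average. We write $X_k=\bar x_k-x^*$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $B_t$ is a standard Brownian motion.

Positive constants $c,C$ depend only on $d$ and the perturbation law. Terms $O(\cdot)$ and $o(\cdot)$ in the iteration count may depend on all fixed parameters, but are uniform over $\mathcal C$.

### 1.6 Basic Assumptions

**Assumption 1 (on the graph).** The mixing matrix $W$ is nonnegative and doubly stochastic, and $W-\frac1n\mathbf1\mathbf1^T$ has operator norm $\rho_w<1$.

**Assumption 2 (on the additive noise).** The $\zeta_{i,k}$ are independent, are identically distributed in $k$, and have finite moments of all orders. We set $\sigma^2=\frac1n\sum_i\mathbb E\zeta_{i,0}^2$ and assume $\sigma>0$.

## 2. Distributed Stochastic Gradient-Tracking Method

### 2.1 The Projected 1P-DSGT Algorithm

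Let $\Pi$ project each row onto the ball $\{\|x\|\le2\}$. Starting from fixed points in this ball and from $\mathbf y_0=\mathbf g_0$, the agents compute
$$
\begin{aligned}
g_{i,k}&=\Phi_{i,k}\big(F_i(x_{i,k}+\gamma_k\Phi_{i,k})+\zeta_{i,k}\big),\\
\mathbf x_{k+1}&=\Pi\big(W(\mathbf x_k-\alpha_k\mathbf y_k)\big),\\
\mathbf y_{k+1}&=W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k .
\end{aligned}
$$
The projection enforces the boundedness of the iterates that the original analysis assumes.

**Assumption 3 (on the random perturbation).** All coordinates of all $\Phi_{i,k}$ are independent copies of a bounded variable $\phi$ with mean $0$ and variance $1$. They are independent of the noise.

**Assumption 4 (on the step sizes).** We have $\alpha_k=\alpha_0(k+1)^{-\upsilon_1}$ and $\gamma_k=\gamma_0(k+1)^{-\upsilon_2}$, where $\alpha_0,\gamma_0,\upsilon_2>0$, $\upsilon_1>1/2$ and $\upsilon_1+\upsilon_2\le1$.

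Up to a scale absorbed into the step sizes, these are the perturbations and the power-law steps of Mhanna and Assaad (2022). We use the derived quantities
$$\eta_k=\alpha_k\gamma_k,\qquad \tau_k=\frac{\sigma^2\alpha_k}{n\gamma_k},\qquad s_0=\sqrt{\tau_0/L},\qquad \epsilon=\frac{\gamma_0}{s_0}.$$
Here $\eta_k$ is the effective gradient step, and $s_0$ is the scale of the fluctuations in a direction of curvature $L$. They satisfy
$$\tau_0\,\epsilon=\sigma\sqrt{L\eta_0/n}.\tag{1}$$

### 2.2 The Bias in the Presence of Noise

For a function $F$, define the mean field, the smoothed objective and the remainder by
$$G_\gamma(x)=\gamma^{-1}\mathbb E[\Phi F(x+\gamma\Phi)],\qquad H_\gamma(x)=\mathbb EF(x+\gamma\Phi),\qquad R_\gamma=G_\gamma-\nabla H_\gamma .$$
The first lemma reduces the network to a diffusion.

**Lemma 1.** Let Assumptions 1–4 hold with $(\upsilon_1,\upsilon_2)=(3/4,1/4)$. Put
$$\gamma(t)=\gamma_0e^{-t/(4\eta_0)},\qquad s(t)=s_0e^{-t/(4\eta_0)},\qquad k(t)=\lfloor Ke^{t/\eta_0}\rfloor.$$
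Let $G_\gamma$ be the mean field of $F(x)=K^{1/2}\mathcal F(x^*+K^{-1/4}x)$, and let
$$dY_t=-G_{\gamma(t)}(Y_t)\,dt+\sqrt L\,s(t)\,dB_t,\qquad Y_0=K^{1/4}X_K.\tag{2}$$
For each fixed $T$ there is a coupling under which $\sup_{t\le T}\|K^{1/4}X_{k(t)}-Y_t\|_{L^2}\to0$ as $K\to\infty$, uniformly over $\mathcal C$.

Proof: See Appendix B.

The remainder can be of order $L\gamma_0=Ls_0\epsilon$ at a given point. The next two lemmas show that, for small $\epsilon$, its worst-case average along the diffusion has order $Ls_0\epsilon^q$.

Fix the orthonormal vectors $u=(3,1,0,\dots,0)/\sqrt{10}$ and $v=(1,-3,0,\dots,0)/\sqrt{10}$. Write $U=\langle u,\Phi\rangle$ and $V=\langle v,\Phi\rangle$. The mean field of a ridge function $\psi(\langle u,x\rangle)$ has the components
$$a_\gamma(z)=\gamma^{-1}\mathbb E[U\psi(z+\gamma U)],\qquad b_\gamma(z)=\gamma^{-1}\mathbb E[V\psi(z+\gamma U)]$$
along $u$ and $v$, where $z=\langle u,x\rangle$. Let $\mu_{\gamma,s}$ be the invariant law of $dz=-a_\gamma(z)dt+\sqrt L\,s\,dB_t$.

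**Lemma 2 (persistent drift).** Under Assumption 3 there is $\vartheta\in[1/2,1)$, depending only on the law, with the following property. For all $L,\gamma_0,s_0>0$ there is a smooth $\psi$ with $\psi(0)=\psi'(0)=0$ and $L/4\le\psi''\le L$ such that
$$\bar b(h)=\int b_{h\gamma_0}\,d\mu_{h\gamma_0,hs_0}$$
has constant sign on $h\in[\vartheta,1]$ and satisfies $|\bar b(h)|\ge cLs_0\min\{\epsilon,\epsilon^q\}$ there, where $\epsilon=\gamma_0/s_0$.

Proof: See Appendix C.1.

Fix a smooth probability density $\theta$ with compact support in $(0,1/(4\sqrt d))$.

**Lemma 3 (averaging).** Let Assumption 3 hold. Let $F\in C^2$ have Hessian bounded by $L$ in operator norm, and let $0<\gamma\le s$. The solution of $dY_t=-G_\gamma(Y_t)dt+\sqrt L\,s\,dB_t$ with $Y_0=y$ satisfies
$$\Big\|\int\theta(t)\,\mathbb ER_\gamma(Y_{t/L})\,dt\Big\|\le C(\gamma/s)^q\big(Ls+\|\nabla F(y)\|\big).$$

Proof: See Appendix D.1.

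These lemmas explain the exponents. The noise costs $\tau_0$ in objective value. A drift $Ls_0\epsilon^q$ in a direction of curvature $\lambda$ costs $\kappa\tau_0\epsilon^{2q}$. The two balance at $\epsilon=\kappa^{-1/(2q)}$, and (1) with $\eta_0\asymp1/\lambda$ then gives $\tau_0\asymp\kappa^p\sigma/\sqrt n$.

### 2.3 Convergence Rate

**Theorem 4 (lower bound).** Let $d\ge2$ and $\kappa\ge4$, and let Assumptions 1–3 hold. Let $p$ be the exponent of $\phi$. Every choice of step sizes in Assumption 4 satisfies
$$\limsup_{K\to\infty}\ \sup_{\mathcal C}\ \frac{\lambda}{\sqrt K}\sum_{k=1}^KD_k\ \ge\ c\,\frac{\kappa^p\sigma}{\sqrt n}\ \ge\ c\,\frac{\kappa^{5/8}\sigma}{\sqrt n}.$$
In particular, $\limsup_k\sup_{\mathcal C}\lambda\sqrt k\,D_k\ge\frac c2\kappa^p\sigma/\sqrt n$. The bounds already hold with identical local functions.

Proof: See Appendix C.2.

**Theorem 5 (upper bound).** Let $d\ge2$ and $\kappa\ge4$, and let Assumptions 1–3 hold. There are step sizes with $(\upsilon_1,\upsilon_2)=(3/4,1/4)$, $\alpha_0\gamma_0\asymp1/\lambda$ and $\gamma_0^2\asymp\sigma\kappa^{-p}/(\lambda\sqrt n)$ for which
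$$\limsup_{k\to\infty}\ \sup_{\mathcal C}\ \lambda\sqrt k\,D_k\le C\,\frac{\kappa^p\sigma}{\sqrt n}.$$
If the perturbations are instead uniform on the sphere of radius $\sqrt d$, the same statement holds with $p=1/2$.

Proof: See Appendix D.2.

The spherical case is the classical smoothing argument, included for comparison.

### 2.4 Regret Bound

**Theorem 6.** Let $d\ge2$ and $\kappa\ge4$, and let Assumptions 1–3 hold. With the infimum taken over the step sizes of Assumption 4,
$$c\,\frac{\kappa^p\sigma}{\sqrt n}\ \le\ \inf\ \limsup_{K\to\infty}\ \sup_{\mathcal C}\ \frac{\mathrm{Reg}_K}{\sqrt K}\ \le\ C\,\frac{\kappa^p\sigma}{\sqrt n}.$$
For spherical perturbations, the upper bound holds with $p=1/2$.

Proof: See Appendix E.

## 3. Examples

All four exponents occur.

- A centered two-point law with unequal probabilities has $p=1$. The linear dependence on $\kappa$ in the original bound is therefore necessary if the bound is to cover every admissible law.
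- The symmetric Bernoulli law, used in the experiments of Mhanna and Assaad, has $p=3/4$. So does the uniform law.
- The law on $(-2,-1,0,1,3)$ with probabilities $(4,15,20,20,1)/60$ has first five moments $0,1,0,3,2$. It has $p=2/3$.
- The law on $(-\sqrt3,0,\sqrt3)$ with probabilities $(1,4,1)/6$ has $p=5/8$.

The last example is the three-point Gauss–Hermite law. The $j$-point Gauss–Hermite law matches $2j-1$ Gaussian moments, yet its exponent is $5/8$ for every $j\ge3$.

## 4. Conclusion

For projected 1P-DSGT with power-law steps in fixed dimension, the condition-number exponent is determined by the third moment, the fourth moment and the symmetry of the perturbation law. The best exponent available with bounded i.i.d. coordinates is $5/8$, and a three-point law attains it. We have not determined the sharp dependence on $d$, or whether adaptive or irregular step sizes can pass the barrier.

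## Appendix A. Estimated Gradient

The zero-bias transform $\phi^*$ of $\phi$ has density $t\mapsto\mathbb E[\phi\mathbf 1_{\phi>t}]$. It is bounded, it is symmetric when $\phi$ is, and
$$\mathbb E[\phi f(\phi)]=\mathbb Ef'(\phi^*)\qquad\text{for } f\in C^1 .$$
Let $\Phi^{(j)}$ be $\Phi$ with coordinate $j$ replaced by an independent $\phi^*$, and put $S_jf=\mathbb Ef(\cdot+\gamma\Phi^{(j)})$. Then
$$G_{\gamma,j}=S_j\partial_jF.\tag{3}$$

Suppose that the Hessian of $F$ is bounded by $L$. By (3), $G_\gamma$ is $\sqrt dL$-Lipschitz in $x$, both $G_\gamma$ and $R_\gamma$ are $CL$-Lipschitz in $(x,\gamma)$, and
$$\|G_\gamma-\nabla F\|+\|R_\gamma\|\le CL\gamma.\tag{4}$$
If $F$ is also convex with minimum $F(0)=0$, then $H_\gamma$ is convex and $F\le H_\gamma\le F+dL\gamma^2/2$. Hence
$$\langle x,\nabla H_\gamma(x)\rangle\ge F(x)-dL\gamma^2/2.\tag{5}$$
For a quadratic $F$, direct expansion gives
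$$G_{\gamma,j}=\partial_jF+\tfrac\gamma2\,\mathbb E[\phi^3]\,\partial_j^2F.\tag{6}$$

Since $\mathbb E(\phi^*)^i=\mathbb E\phi^{i+2}/(i+1)$, Table 1 shows that $\phi^*$ and $\phi$ share their moments through order $q-1$. Taylor's formula therefore gives
$$\mathbb Ef(\phi^*)-\mathbb Ef(\phi)=\int\Lambda(t)f^{(q)}(t)\,dt,\qquad \Lambda(t)=\frac{\mathbb E(\phi^*-t)_+^{q-1}-\mathbb E(\phi-t)_+^{q-1}}{(q-1)!},$$
where $x_+^0=\mathbf 1_{x>0}$. The kernel $\Lambda$ is bounded and compactly supported. When $q=4$, it is also even and $C^1$.

Let $\Phi^{j\to t}$ be $\Phi$ with coordinate $j$ set to $t$. For smooth $F$ we obtain
$$R_{\gamma,j}=\gamma^q\,\partial_j^{q+1}T_jF,\qquad T_jf=\int\Lambda(t)\,\mathbb Ef(\cdot+\gamma\Phi^{j\to t})\,dt.\tag{7}$$

For spherical perturbations, define $H_\gamma$ instead as the average of $F$ over the ball of radius $\gamma\sqrt d$. The divergence theorem gives $G_\gamma=\nabla H_\gamma$, so $R_\gamma=0$. The Lipschitz bounds, (4), (5) and all of Appendix B remain valid.

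## Appendix B. Stochastic Noise

### B.1 Moment Bounds

Here the steps are any that satisfy Assumption 4. Tracking preserves $\bar y_k=\bar g_k$, so
$$X_{k+1}=X_k-\eta_k\big(G_{\gamma_k}(\bar x_k)+\chi_k\big)-\alpha_k(e_k+e_k')+\pi_k.\tag{8}$$
In this formula:

- $G_\gamma$ is the mean field of $\mathcal F$.
- $\|\chi_k\|\le CL\Delta_k$, where $\Delta_k=\|\mathbf x_k-\mathbf1\bar x_k\|$.
- The $e_k=\frac1n\sum_i\Phi_{i,k}\zeta_{i,k}$ are i.i.d. and centered, with covariance $\sigma^2I/n$.
- $e_k'$ is $\frac1n\sum_i\Phi_{i,k}F_i(x_{i,k}+\gamma_k\Phi_{i,k})$ minus its mean given the past.
- $\pi_k$ is the displacement of the average caused by $\Pi$.

Fix an even integer $j$. The iterates are bounded, so $\|\mathbf g_k\|_{L^j}=O(1)$. Since $W$ contracts deviations from the average, $\|\mathbf y_k\|_{L^j}=O(1)$. Nonexpansiveness of $\Pi$ gives $\Delta_{k+1}\le\rho_w(\Delta_k+\alpha_k\|\mathbf y_k\|)$, and thus $\|\Delta_k\|_{L^j}=O(\alpha_k)$.

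Let $\tilde x_i$ be the rows of $W(\mathbf x_k-\alpha_k\mathbf y_k)$. They are within $O(\alpha_k)$ of their mean in every $L^j$, and
$$\|X_{k+1}\|^2\le\frac1n\sum_i\|\tilde x_i-x^*\|^2=\|X_k-\alpha_k\bar g_k\|^2+\frac1n\sum_i\|\tilde x_i-(\bar x_k-\alpha_k\bar g_k)\|^2.$$

If $\mathbb E[Z'\mid Z]=0$, then $\|Z+Z'\|_{L^j}^2\le\|Z\|_{L^j}^2+C_j\|Z'\|_{L^j}^2$. To see this, expand the $j$th power, note that the linear term has mean zero, and apply Hölder's inequality to the other terms. Moreover, $\|X_k-\eta_k\nabla\mathcal F(\bar x_k)\|\le(1-\lambda\eta_k)\|X_k\|$ once $\eta_k\le1/L$. With (4), these facts give
$$\|X_{k+1}\|_{L^j}^2\le(1-\lambda\eta_k)\|X_k\|_{L^j}^2+\eta_k\,O(\gamma_k^2+\alpha_k/\gamma_k).$$
By induction, $\|X_k\|_{L^j}^2=O(k^{-\beta})$ with $\beta=\min\{2\upsilon_2,\upsilon_1-\upsilon_2,\lambda\eta_0/2\}>0$. This exponent does not depend on $j$.

The projection ball contains the unit ball around $x^*$. Hence, for every $j$,
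$$\|\pi_k\|\le\max_i(\|\tilde x_i-x^*\|-1)_+\le\max_i\|\tilde x_i-x^*\|^j.$$
Also $|F_i(x)|\le L\|x-x^*\|^2/2$. We conclude that
$$\|\chi_k\|_{L^2}=O(\alpha_k),\qquad\|e_k'\|_{L^2}=o(1),\qquad\|\pi_k\|_{L^2}=O(k^{-3}).\tag{9}$$

### B.2 Proof of Lemma 1

Put $\hat Y_t=K^{1/4}X_{k(t)}$ and $N_t=-K^{1/4}\sum_{l=K}^{k(t)-1}\alpha_le_l$. The index $k(t)$ stays at $l$ for a time $\eta_l(1+O(1/K))$, and $K^{1/4}\gamma_{k(t)}=\gamma(t)+O(1/K)$. Sum (8), and use (9) and the orthogonality of the $e_l'$. In terms of the rescaled mean field, this gives
$$\hat Y_t=\hat Y_0-\int_0^tG_{\gamma(t')}(\hat Y_{t'})\,dt'+N_t+o(1)$$
in $L^2$, uniformly for $t\le T$.

The process $N$ does not depend on the objective and is independent of the past before round $K$. By the functional central limit theorem, it converges in law to $\int_0^t\sqrt L\,s(t')\,dB_{t'}$. Its supremum has bounded fourth moments, by Doob's inequality. Skorokhod's representation and uniform integrability therefore give a coupling, independent of that past, in which the uniform distance tends to zero in $L^2$. Since $G_\gamma$ is $\sqrt dL$-Lipschitz, Grönwall's inequality completes the proof. ∎

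## Appendix C. Proof of the Lower Bound

### C.1 Proof of Lemma 2

By scaling, take $L=s_0=1$, so that $\gamma=h\epsilon$ and $s=h$. Translating $\psi$ or adding a constant to it does not change $\bar b$. We may therefore ignore the normalization at $0$.

Let $U^*$ be the zero-bias transform of $U$. Then $a_\gamma=\Psi'$ for $\Psi(z)=\mathbb E\psi(z+\gamma U^*)$, and $\mu_{\gamma,s}$ has density proportional to $e^{-2\Psi/s^2}$. If $\psi'(0)=0$, then $|a_\gamma(0)|\le C\gamma$. Together with $a_\gamma'\ge1/4$ and $\int za_\gamma\,d\mu_{\gamma,s}=s^2/2$, this gives
$$\int z^2\,d\mu_{\gamma,s}\le C(s^2+\gamma^2).\tag{10}$$

A bounded law is not Gaussian, so there is a least $m\ge3$ whose cumulant $\mathrm{cum}_m(\phi)$ is nonzero. The joint cumulant of $V$ and $i$ copies of $U$ equals $\mathrm{cum}_{i+1}(\phi)(3^i-3)/10^{(i+1)/2}$. Consequently
$$\mathbb E[VU^i]=0\quad(0\le i\le m-2),\qquad\mathbb E[VU^{m-1}]\ne0.\tag{11}$$

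**1. A slowly varying ridge.** If $m=3$, take $\psi=z^2/4$. Then $b_\gamma=\gamma\mathbb E[VU^2]/4$, which proves the lemma for $q=1$.

If $m\ge4$, choose $\omega\in C_c^\infty$ with $|\omega''|\le1/4$ that equals a nonzero multiple of $t^{m-1}$ on $[-1,1]$. Set
$$\psi(z)=z^2/4+S^2\omega(z/S),\qquad S=N(1+\epsilon),$$
where $N\ge2\|U\|_\infty$ is a constant. By (11) and Taylor's formula, $|b_\gamma|\le C\gamma^{m-2}S^{3-m}$ everywhere. On $|z|\le S/2$, $b_\gamma$ equals a fixed nonzero multiple of $\gamma^{m-2}S^{3-m}$. By (10), the complement of this interval has mass at most $C/N^2$.

For a large enough $N$, $\bar b$ thus has constant sign on $[1/2,1]$ and
$$|\bar b(h)|\ge c\min\{\epsilon,\epsilon^{m-2}\}.$$
This proves the lemma for $q=2$, where $m=4$. It also covers $q\in\{3,4\}$ whenever $\epsilon$ exceeds any fixed $\epsilon_0>0$.

**2. A modulated ripple.** Now let $q\in\{3,4\}$ and let $\epsilon$ be small. In this part, the constants in $O(\epsilon^j)$ depend only on the law.

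Fix a real nonzero $A\in C_c^\infty((0,\infty))$ and a frequency $\xi_0\ne0$, to be chosen below. Take
$$\psi(z)=z^2/4+\iota\epsilon^2A(z)\cos(\xi_0z/\epsilon).$$
For a small enough constant $\iota>0$, we have $1/4\le\psi''\le1$ for all $\epsilon\le1$. Define
$$P(\xi)=\mathbb Ee^{i\xi U^*},\qquad Q(\xi)=\mathbb E[Ve^{i\xi U}],$$
and evaluate these functions at $\xi=h\xi_0$.

Because $\mathbb EU^*=\mathbb EU^3/2=0$, we have $\Psi=z^2/4+\text{const}+\Psi_1$. By (11), the quadratic part of $\psi$ does not contribute to $b_\gamma$. Thus
$$\Psi_1=\iota\epsilon^2\,\mathrm{Re}\big[P_\epsilon(z)e^{i\xi_0z/\epsilon}\big],\qquad b_\gamma=\frac{\iota\epsilon}h\,\mathrm{Re}\big[Q_\epsilon(z)e^{i\xi_0z/\epsilon}\big],$$
where
$$
\begin{aligned}
P_\epsilon(z)&=\mathbb E[A(z+\gamma U^*)e^{i\xi U^*}]=PA(z)-i\gamma P'A'(z)+O(\epsilon^2),\\
Q_\epsilon(z)&=\mathbb E[VA(z+\gamma U)e^{i\xi U}]=QA(z)-i\gamma Q'A'(z)+O(\epsilon^2).
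\end{aligned}
$$
These amplitudes have uniformly bounded supports and uniformly bounded derivatives of each order.

Let $\varphi_h$ be the $N(0,h^2)$ density. Up to a normalizing factor $1+O(\epsilon^2)$, the density of $\mu_{\gamma,s}$ is
$$\varphi_h\,\big(1-2\Psi_1/h^2+O(\epsilon^4)\big).$$
Integrate $b_\gamma$ against it. The terms oscillating at frequency $\xi_0/\epsilon$ or $2\xi_0/\epsilon$ contribute $O(\epsilon^5)$, by repeated integration by parts. The non-oscillating part of $b_\gamma\Psi_1$ is $\frac{\iota^2\epsilon^3}{2h}\mathrm{Re}(\overline{P_\epsilon}Q_\epsilon)$. Therefore
$$\bar b(h)=-\frac{\iota^2\epsilon^3}{h^3}\left[\mathrm{Re}(\overline PQ)\int\varphi_hA^2+h\epsilon\,\mathrm{Im}\big(\overline PQ'-\overline{P'}Q\big)\int\varphi_hAA'\right]+O(\epsilon^5).\tag{12}$$
Both integrals are positive. For the second, note that $\int\varphi_hAA'=\frac1{2h^2}\int z\varphi_hA^2$.

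*Asymmetric laws.* We claim that $\mathrm{Re}(\overline PQ)$ does not vanish identically. Put $\ell(t)=\log\mathbb Ee^{it\phi}$ near $0$. Since $\mathbb E[Ue^{i\xi U}]=i\xi P(\xi)$, independence gives, for small $t=\xi/\sqrt{10}\ne0$,
$$\frac{Q(\xi)}{i\xi P(\xi)}=\frac{\ell'(3t)-3\ell'(t)}{3\ell'(3t)+\ell'(t)}.$$
If $\mathrm{Re}(\overline PQ)\equiv0$, this ratio is real, and so $\ell'(3t)/\ell'(t)$ is real. By iteration, $\ell'(t)/(3^j\ell'(3^{-j}t))$ is real for every $j$. The denominator tends to $-t$, so $\ell'(t)$ is real. All odd cumulants then vanish, and the bounded law $\phi$ is symmetric. This proves the claim.

Choose $\xi_0$ with $\mathrm{Re}(\overline PQ)(\xi_0)\ne0$, and choose $\vartheta$ close to $1$. Then (12) has constant sign and $|\bar b|\ge c\epsilon^3$ for small $\epsilon$.

*Symmetric laws.* Here $P$ is real and $Q=i\tilde Q$ with $\tilde Q$ real. The first coefficient in (12) vanishes, and the second is
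$$P\tilde Q'-P'\tilde Q=P^2\,(\tilde Q/P)'\qquad\text{near }0.$$
We have $P(0)=1$ and $\tilde Q(0)=0$. By (11), $\tilde Q$ does not vanish identically near $0$. So $\tilde Q/P$ is not constant, and the coefficient is nonzero at some $\xi_0\ne0$. For $\vartheta$ close to $1$, (12) has constant sign and $|\bar b|\ge c\epsilon^4$ for small $\epsilon$. ∎

### C.2 Proof of Theorem 4

Suppose that, for some $\Gamma<\infty$ and all large $K$,
$$\sup_{\mathcal C}\ \lambda\sum_{k\le K}D_k\le\Gamma\sqrt K.\tag{13}$$
We show that $\Gamma\ge c\kappa^p\sigma/\sqrt n$. Put $r=\sqrt{\Gamma/\lambda}$. In each step, all agents hold the same function and $x^*=0$.

**1. The noise must be small.** Take the objective $\frac\lambda2\|x\|^2$, and let $v_k=\mathbb E\|X_k-\mathbb EX_k\|^2\le D_k$. The mean field is affine by (6), so $\chi_k=0$. By (8), (9) and $d\ge2$, for large $k$,
$$v_{k+1}\ge(1-2\lambda\eta_k)v_k+\eta_k\tau_k .$$
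Since $\tau_k$ decreases and $\sum\eta_k=\infty$, we get $v_k\ge(1-o(1))\tau_k/(2\lambda)$. Then (13) yields
$$\tau_K\le3\Gamma/\sqrt K\quad\text{for large }K,\qquad\text{so}\qquad\upsilon_1-\upsilon_2\ge1/2.\tag{14}$$

If $\upsilon_1+\upsilon_2=1$, the recursion also bounds $v_k$ below by a positive multiple of $k^{-2\lambda\eta_0}$. In that case (13) forces $\lambda\eta_0\ge1/4$. In all cases, $\lambda K\eta_K\ge1/5$ for large $K$.

**2. The perturbation must be small.** After replacing $(x,\Phi)$ by $(-x,-\Phi)$ if necessary, assume $\mathbb E\phi^3\ge0$. Fix a $C^2$ function $\omega$ with $0\le\omega''\le1$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Take the objective
$$\tfrac\lambda2\|x\|^2+\tfrac L2\gamma_K^2\,\omega(x_1/\gamma_K).$$
For $K\le k\le4K$, the first coordinate of $G_{\gamma_k}(0)$ is at least $cL\gamma_K$.

By (13), the average of $D_k$ over this range is at most $Cr^2/\sqrt K$. The same bound holds at some $k_1\in[K,2K)$ and some $k_2\in[3K,4K)$. Summing the expected first coordinate of (8) gives
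$$\sum_{k=k_1}^{k_2-1}\eta_k\big(cL\gamma_K-CL\sqrt{D_k}-O(\alpha_k)\big)\le CrK^{-1/4}+O(K^{-2}).$$
These $\eta_k$ are within a factor $4$ of one another, and their sum is at least $c/\lambda$. Hence $\gamma_K\le CrK^{-1/4}$ for large $K$, so $\upsilon_2\ge1/4$. With (14) and Assumption 4, we conclude that
$$(\upsilon_1,\upsilon_2)=(3/4,1/4),\qquad\lambda\eta_0\ge1/4,\qquad\tau_0\le3\Gamma,\qquad\gamma_0+s_0\le Cr.\tag{15}$$

**3. The persistent drift must be small.** Take $\psi$ from Lemma 2. Write $z=\langle u,x\rangle$ and $w=\langle v,x\rangle$, and set
$$F(x)=\psi(z)+\tfrac\lambda2(\|x\|^2-z^2).$$
Give each agent the function $K^{-1/2}F(K^{1/4}x)$. This tuple lies in $\mathcal C$ because $\kappa\ge4$.

Apply Lemma 1 with $T=4\eta_0\log(1/\vartheta)\ge c/\lambda$. For large $K$, (13) gives
$$\frac1T\int_0^T\mathbb E\|Y_t\|^2dt\le Cr^2.$$
Choose $t_1\le T/3$ and $t_2\in[2T/3,T]$ at which $\mathbb E\|Y_t\|^2\le Cr^2$. Let $z_t,w_t$ be the coordinates of $Y_t$. By (6),
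$$\Big|\tfrac{d}{dt}\mathbb Ew_t+\lambda\mathbb Ew_t+\mathbb Eb_{\gamma(t)}(z_t)\Big|\le C\lambda\gamma_0 .$$
Integrating this inequality gives
$$\Big|\int_{t_1}^{t_2}\mathbb Eb_{\gamma(t)}(z_t)\,dt\Big|\le C\lambda Tr.\tag{16}$$

We next replace the integrand by $\bar b(h_t)$, where $h_t=e^{-t/(4\eta_0)}\in[\vartheta,1]$. If $q=1$, they are equal because $b_\gamma$ is constant.

If $q\ge2$, then (6) shows that $dz_t=-a_{\gamma(t)}(z_t)dt+\sqrt L\,s(t)dB_t$. Fix $t\in[t_1,t_2]$. On $[t_1,t]$, drive with the same Brownian motion a stationary diffusion whose coefficients are frozen at time $t$. Let $\delta$ be the difference between the two processes.

By (10) and (15), $\mathbb E\delta_{t_1}^2\le Cr^2$. By (15), the functions $\gamma(\cdot)$ and $s(\cdot)$ are $C\lambda r$-Lipschitz. Since $a_\gamma'\ge L/4$, Itô's formula and Young's inequality give
$$\tfrac d{dt'}\mathbb E\delta_{t'}^2\le-\tfrac L4\mathbb E\delta_{t'}^2+CL\lambda^2r^2(t-t')^2.$$
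Thus $\|\delta_t\|_{L^2}\le Cre^{-L(t-t_1)/8}+Cr/\kappa$. As $b_\gamma$ is $CL$-Lipschitz,
$$\big|\mathbb Eb_{\gamma(t)}(z_t)-\bar b(h_t)\big|\le CLr\,e^{-L(t-t_1)/8}+C\lambda r.$$
The right side integrates to at most $C\lambda Tr$. So (16) and Lemma 2 give $Ls_0\min\{\epsilon,\epsilon^q\}\le C\lambda r$, that is,
$$\kappa\tau_0\min\{\epsilon^2,\epsilon^{2q}\}\le C\Gamma.\tag{17}$$

**4. Combining the constraints.** By (1), (15) and (17),
$$C\Gamma\ge\sigma\sqrt{\kappa/n}\,\Big(\epsilon^{-1}+\kappa\min\{\epsilon,\epsilon^{2q-1}\}\Big).$$
If $\epsilon\le\kappa^{-1/(2q)}$, the first term in parentheses is at least $\kappa^{1/(2q)}$. Otherwise the second is. Hence $\Gamma\ge c\kappa^p\sigma/\sqrt n$. ∎

## Appendix D. Convergence Rate

### D.1 Proof of Lemma 3

Rescale so that $L=s=1$ and $\gamma\le1$, and drop the subscript $\gamma$. We may assume that $F$ is smooth, with bounded derivatives of every order at least two. Indeed, mollification preserves the Hessian bound and changes $G$ and $R$ by uniformly small amounts.

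We use two standard interior estimates, in which $\mathbb B_1\subset\mathbb B_2$ are concentric balls of radii $1$ and $2$.

- *Elliptic* (Gilbarg and Trudinger, 2001, Theorem 9.11): $\|f\|_{W^{2,4}(\mathbb B_1)}\le C(\|f\|_{L^4(\mathbb B_2)}+\|\Delta f\|_{L^4(\mathbb B_2)})$.
- *Parabolic* (Lieberman, 1996, Chapter VII): suppose that $\partial_tf-\frac12\Delta f=\langle\beta,\nabla f\rangle+\beta_0f$ on $\mathbb B_2\times(-4,0]$, with $\|\beta\|,|\beta_0|\le1$. Then $\nabla f$ and $\nabla^2f$ have $L^2$ norm at most $C\sup|f|$ on $\mathbb B_1\times(-1,0]$.

**1. Two derivatives of the density.** Let $\rho_t$ be the density of $Y_t$. Let $y_t$ solve $\dot y_t=-G(y_t)$ with $y_0=y$, and put $Z_t=Y_t-y_t$. The drift of $Z$ is $\sqrt d$-Lipschitz and vanishes at $0$.

Fix $t\le1/(4\sqrt d)$ and condition on the bridge $B^\circ_{t'}=B_{t'}-(t'/t)B_t$, which is independent of $B_t$. By Grönwall's inequality, the map $B_t\mapsto Z_t$ is the identity plus a map with Lipschitz constant at most $e^{1/4}/4<1/2$. It is therefore a diffeomorphism with Jacobian at least $2^{-d}$. Also $\|Z_t\|\le2(\|B_t\|+\max\|B^\circ\|)$.

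Changing variables and averaging over the bridge gives, for every $N$,
$$\rho_t(y_t+z)\le C_N(1+\|z\|)^{-N},$$
uniformly for $t$ in a fixed neighborhood of $I=\operatorname{supp}\theta$.

The Fokker–Planck equation of $Z$ has first-order coefficient at most $C\|z\|$ and zeroth-order coefficient at most $C$. Apply the parabolic estimate, after rescaling, on cylinders of radius $c/(1+\|z\|)$. This loses only a fixed power of $1+\|z\|$, so for all $N$,
$$\int_I\!\int(1+\|x-y_t\|)^N\,\|\nabla^i\rho_t(x)\|^2\,dx\,dt\le C_N,\qquad i=0,1,2.$$

Call a function *controlled* if its $L^2$ norm on every unit ball is at most $C$. By Cauchy–Schwarz, every controlled $f$ satisfies
$$\int_I\!\int|f(x)|\,(1+\|x-y_t\|)\,\|\nabla^i\rho_t(x)\|\,dx\,dt\le C,\qquad i=0,1,2.\tag{18}$$

**2. The cases $q\le3$.** By (7), $R_j=\gamma^q\partial_j^{q-1}(T_j\partial_j^2F)$, and $T_j\partial_j^2F$ is bounded by $C$. Move the $q-1\le2$ outer derivatives onto $\rho_t$ and apply (18).

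**3. A corrector for $q=4$.** Three derivatives of $\rho$ are not uniformly controlled, so we use its equation. Put
$$M=\int_0^\infty e^{-t}\,\mathbb EF(\cdot+B_t)\,dt,\qquad\text{so that}\qquad M-\tfrac12\Delta M=F.$$
Subscripts on $M$ denote partial derivatives. Both $M_{il}$ and $\Delta M_{il}$ are bounded by $C$. By the elliptic estimate, the derivatives of $M$ of orders $2$, $3$ and $4$ have $L^4$ norm at most $C$ on every unit ball. This property is preserved by translations and by $S_l$ and $T_j$. Any product of two such functions is controlled.

Let $\Xi=\partial_jT_jM_{jjjj}$. By (7), $R_j=\gamma^4(\Xi-\frac12\Delta\Xi)$. Using $\partial_t\rho=\frac12\Delta\rho+\operatorname{div}(\rho G)$, we find
$$\gamma^{-4}\iint\theta\rho R_j=\iint\Xi\,\big[(\theta+\theta')\rho+\theta\langle G,\nabla\rho\rangle\big]+\iint\theta\rho\,\Xi\operatorname{div}G.\tag{19}$$

In the first integral on the right, move the outer $\partial_j$ of $\Xi$ onto the bracket. We have $\|\nabla G\|\le C$ and $\|G(x)\|\le C(\|G(y)\|+\|x-y_t\|)$. So (18) and (4) bound this integral by $C(1+\|\nabla F(y)\|)$.

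For the second integral, (3) gives
$$\operatorname{div}G=\sum_lS_lM_{ll}-\tfrac12\sum_{i,l}S_lM_{iill}.$$
The terms $S_lM_{ll}$ contribute at most $C$, by the same integration by parts. It remains to bound
$$\iint\theta\rho\,(S_lM_{iill})(T_jM_{jjjjj}).\tag{20}$$

**4. Cancellation by symmetry.** For smooth $f_1,f_2$ of polynomial growth,
$$\int\rho\,(\partial_if_1\,\partial_jf_2-\partial_jf_1\,\partial_if_2)=\int f_2\,(\partial_jf_1\,\partial_i\rho-\partial_if_1\,\partial_j\rho).$$
Apply this first with $(f_1,f_2)=(S_lM_{ill},T_jM_{jjjj})$. Then apply it with $l$ in place of $i$ and $(f_1,f_2)=(S_lM_{ijl},T_jM_{ijjj})$. Each right side pairs $\nabla\rho$ with products of two fourth derivatives, which are controlled. Up to an error of at most $C$, (20) therefore equals $\int\theta(t)J_t\,dt$, where
$$J_t=\int\rho_t\,(S_lf)(\partial_jT_jf),\qquad f=M_{iljj}.$$

Write $S_lf=\int f(\cdot+a)\,\nu_0(da)$ and $\partial_jT_jf=\int f(\cdot+b)\,\nu_1(db)$. Because $\phi$ is symmetric, $\nu_0$ is an even probability measure. Because $\Lambda'$ is also odd, $\nu_1$ is an odd signed measure, with total variation at most $C/\gamma$. Both are supported in a ball of radius $C\gamma$.

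In the triple integral defining $J_t$, substitute $x\mapsto x-a-b$ and then $(a,b)\mapsto(-a,-b)$. This replaces $\rho_t(x)$ by $-\rho_t(x+a+b)$. Hence
$$2J_t=\iiint\big[\rho_t(x)-\rho_t(x+a+b)\big]f(x+a)f(x+b)\,dx\,\nu_0(da)\,\nu_1(db).$$
The bracket is at most $C\gamma$ times an average of translates of $\|\nabla\rho_t\|$. By (18),
$$\int\theta(t)|J_t|\,dt\le C\gamma\cdot C/\gamma\le C.$$
Inserting these bounds in (19) proves the lemma. ∎

### D.2 Proof of Theorem 5

Choose $\eta_0=N/\lambda$ and $\epsilon=(c_1/\sqrt\kappa)^{1/q}$. The constants $c_1\le1$ and $N\ge1$ are fixed below, in that order. By (1), these choices determine $\alpha_0$ and $\gamma_0$ of the stated orders, and
$$\tau_0\asymp\kappa^p\sigma/\sqrt n.$$

**1. A differential inequality.** For the diffusion (2), put $\mathcal D(t)=\mathbb E\|Y_t\|^2$ and $\mathcal E(t)=\mathbb EF(Y_t)$. A tilde denotes the short-time average $\tilde f(t)=\int\theta(t')f(t+t'/L)\,dt'$. Recall that
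$$\lambda\|x\|^2\le2F(x),\qquad\|\nabla F\|^2\le2LF,\qquad L\gamma_0^2\le Ls_0^2=\tau_0.$$

Itô's formula and (4) give $|\mathcal D'|\le CL(\mathcal D+s_0^2)$ and $|\mathcal E'|\le CL(\mathcal E+\tau_0)$. Therefore
$$\tilde{\mathcal D}+s_0^2\asymp\mathcal D+s_0^2,\qquad\tilde{\mathcal E}+\tau_0\asymp\mathcal E+\tau_0.\tag{21}$$
With $\mathcal R(t)=\mathbb E\langle Y_t,R_{\gamma(t)}(Y_t)\rangle$, inequality (5) gives
$$\mathcal D'\le-2\mathcal E-2\mathcal R+C\tau_0.\tag{22}$$

Condition on $Y_t$. During a time $1/L$, the parameters $\gamma(\cdot)$ and $s(\cdot)$ change by at most $s_0/\kappa$, and their ratio stays equal to $\epsilon$. By Grönwall's inequality, freezing them at time $t$ changes the solution by at most $Cs_0/\kappa$ in $L^2$. The expected remainder then changes by at most $C\lambda s_0$. Lemma 3 yields
$$\Big\|\int\theta(t')\,\mathbb E\big[R_{\gamma(t+t'/L)}(Y_{t+t'/L})\mid Y_t\big]dt'\Big\|\le C\epsilon^q\big(Ls_0+\|\nabla F(Y_t)\|\big)+C\lambda s_0.$$
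Over the same time, the conditional mean of $\|Y_{t+t'/L}-Y_t\|$ is at most $C(s_0+\|\nabla F(Y_t)\|/L)$.

In $\tilde{\mathcal R}(t)$, split the first factor into $Y_t$ and this increment. Use the last display for the first part and (4) for the second. Cauchy–Schwarz and Young's inequality give
$$|\tilde{\mathcal R}|\le C\epsilon^q\sqrt\kappa\,\mathcal E+C\sqrt{\tau_0\mathcal E}+C\tau_0\le Cc_1\mathcal E+C\tau_0/c_1.$$
Now fix $c_1$ small. By (21) and (22),
$$\tilde{\mathcal D}'\le-\tilde{\mathcal E}+C\tau_0\le-\tfrac\lambda2\tilde{\mathcal D}+C\tau_0,\tag{23}$$
with $C$ independent of $N$.

For spherical perturbations, $\mathcal R=0$. Then (23) holds with $\epsilon=1$, for which $\tau_0\asymp\sigma\sqrt{\kappa/n}$.

**2. Return to the algorithm.** By (21) and (23),
$$\mathcal D(t)\le Ce^{-\lambda t/2}\mathcal D(0)+C\tau_0/\lambda.$$
Put $\delta_k=k^{1/4}\sup_{\mathcal C}\sqrt{D_k}$. For large $k$, take $K=\lceil k/e\rceil$, so that $k=k(t)$ for some $t\in[\eta_0/2,\eta_0]$. If $N$ is a large enough constant, Lemma 1 gives
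$$\delta_k\le\tfrac12\delta_{\lceil k/e\rceil}+C\sqrt{\tau_0/\lambda}+o(1).$$
The sequence $\delta_k$ is thus bounded, and $\limsup_k\delta_k^2\le C\tau_0/\lambda$. ∎

## Appendix E. Regret Analysis

Strong convexity gives $\mathrm{Reg}_K\ge\frac\lambda2\sum_{k\le K}D_k$. The lower bound in Theorem 6 therefore follows from Theorem 4.

For the upper bound, use the step sizes of Appendix D.2 and put $T=\eta_0$. For large $K$, Theorem 5 gives $\mathcal D(0)\le C\tau_0/\lambda$. Integrating the first inequality in (23) and using (21), we obtain
$$\frac1T\int_0^T\mathcal E(t)\,dt\le C\tau_0.$$
The function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, so Lemma 1 transfers this bound to the iterates:
$$\sum_{K\le k<\lfloor eK\rfloor}\mathbb E\mathcal F(\bar x_k)\le(C\tau_0+o(1))\sqrt K,$$
uniformly over $\mathcal C$. Summing over geometrically growing windows gives $\limsup_K\sup_{\mathcal C}\mathrm{Reg}_K/\sqrt K\le C\tau_0$. ∎

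## References

- A. Agarwal, O. Dekel and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.
- A. Akhavan, M. Pontil and A. B. Tsybakov. Distributed zero-order optimization under adversarial noise. *NeurIPS*, 2021.
- A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 2024.
- A. Bensoussan, J.-L. Lions and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.
- M. L. Eaton. A characterization of spherical distributions. *J. Multivariate Anal.*, 1986.
- A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.
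- X. Hu, Prashanth L. A., A. György and C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. *AISTATS*, 2016.
- K. Jamieson, R. Nowak and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- K. M. Jansons and G. D. Lythe. Stochastic Stokes drift. *Phys. Rev. Lett.*, 1998.
- H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- G. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.
- S. Ma and H. Huang. Revisiting zeroth-order optimization: minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975, 2025.
- E. Mhanna and M. Assaad. Zero-order one-point estimate with distributed stochastic gradient-tracking technique. arXiv:2210.05618, 2022.
- E. Mhanna and M. Assaad. Zero-order one-point gradient estimate in consensus-based distributed stochastic optimization. *TMLR*, 2024.
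- B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
- Prashanth L. A., S. Bhatnagar, M. Fu and S. Marcus. Adaptive system optimization using random directions stochastic approximation. *IEEE Trans. Automat. Control*, 2017.
- N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- P. Sadegh and J. C. Spall. Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 1998.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 1992.
- J. C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, 1997.
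- A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR-Sbornik*, 1974.
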